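# SHARP RADIAL CONDITIONS FOR RECURSIVE ANNEALING ALGORITHMS IN $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gelfand–Mitter algorithm $X_{k+1}=X_k-a_k(\nabla U(X_k)+\xi_k)+b_kW_k$, with $a_k=A/k$ and $b_k^2=B/(k\log\log k)$, is studied in dimension $d\ge2$. The function $U$ is coercive and $C^2$, its gradient grows at most linearly, and its Gibbs measures exist at low temperature and have a weak limit. The errors $\xi_k$ obey the Gelfand–Mitter moment bounds, and $B/A$ exceeds the critical cooling constant. The original convergence theorem requires $\nabla U$ to be nearly radial at infinity. This requirement is replaced by two conditions with sharp constants. For errors that do not anticipate $W_k$, convergence holds if $\liminf\langle\nabla U(x),x\rangle/|x|^2>-1/(2A)$. For general errors it holds if $\liminf\langle\nabla U(x),x\rangle\log|x|>(d-2)B/(4A)$. In each case equality already permits escape to infinity with positive probability, for a smooth, asymptotically quadratic function with one stationary point. The first example uses exact gradients, and the second uses only exponentially small rounding errors.

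**Key words.** global optimization, simulated annealing, stochastic gradient algorithms, tightness, regularization by noise

**AMS subject classifications.** 62L20, 65K10, 60J60

## 1. Introduction

This paper concerns the stability of the annealing algorithm

$$X_{k+1}=X_k-a_k(\nabla U(X_k)+\xi_k)+b_kW_k. \tag{1.1}$$

Here the $\xi_k$ are errors in the gradient, the $W_k$ are independent standard Gaussian vectors, and $a_k=A/k$, $b_k^2=B/(k\log\log k)$ for large $k$. Gelfand and Mitter [1] proved that (1.1) finds the global minima of $U$ without being confined to a bounded region. Among their hypotheses is the angle condition

$$\liminf_{|x|\to\infty}\Big\langle\frac{\nabla U(x)}{|\nabla U(x)|},\frac{x}{|x|}\Big\rangle>L(d)=\Big(\frac{4d-4}{4d-3}\Big)^{1/2}. \tag{1.2}$$

They left open whether $L(d)$ can be lowered to $0$.

One might expect that (1.2) can be deleted, since the associated diffusion needs nothing like it [2]. Indeed, building on [3], Fournier and Tardif [4] proved that the diffusion converges under supercritical cooling for every smooth coercive $U$ with a normalizable Gibbs measure. For the recursion, later work has supplied rates and other step sizes [6]–[9]. However, the convergence theorems on $\mathbb R^d$ known to us obtain stability from a globally Lipschitz gradient, as in [7], [8], or from an inward drift, as in [1], [9].

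We show that (1.2) cannot be deleted, and we find how far it can be relaxed. Put

$$\mu(U)=\limsup_{|x|\to\infty}\frac{-\langle\nabla U(x),x\rangle}{|x|^2},\qquad \kappa(U)=\liminf_{|x|\to\infty}\,\langle\nabla U(x),x\rangle\log|x| .$$

We work under the standing assumptions of § 2, which include $d\ge 2$, linear growth of $\nabla U$, and supercritical cooling. There are two thresholds.

Suppose first that $W_k$ is independent of $\xi_k$ and the past, as when the noise is generated after the gradient has been measured. Then (1.1) converges if $A\mu(U)<1/2$. No bound on second derivatives is needed, and $U$ may have an unbounded set of local minima. Conversely, we construct a single function, with one stationary point, for which (1.1) with exact gradients converges if and only if $A\mu(U)<1/2$. The value $1/2$ arises as follows. The iterates grow at most like $k^{A\mu}$, so a gradient step has length at most about $k^{A\mu-1}$, while the injected noise has size about $k^{-1/2}$. Below the threshold the noise averages the gradient over a region larger than one step. Above it, the iterates can hop outward between small patches on which the drift points the wrong way.

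The hypotheses of [1] also allow $\xi_k$ to depend on $W_k$, as a rounding error does. For this larger class the condition is $\kappa(U)>(d-2)B/(4A)$, and it too cannot be relaxed to equality. In particular, $L(d)$ can be replaced by $0$ in the convergence theorem for (1.1) [1, Thm. 4], but the inequality must remain strict.

Several ingredients come from earlier work. The localization and the entropy bound for the diffusion follow [4]. Our total variation estimate adapts the method of Bencheikh and Jourdain [10] for Euler schemes with bounded measurable drift. These two tools control the algorithm only while $|X_k|$ stays below a small power of $k$. The main new step is an iteration that lowers any growth exponent below $1/2$ into that range.

The condition on $\kappa(U)$ was found for the diffusion by Fournier, Monmarché, and Tardif [5]. Their counterexample grows like $\log\log|x|$ and has no Gibbs measure. We show that rounding errors bring back the same threshold for functions within bounded distance of $|x|^2/2$. Finally, Patel and Berahas [11] made noiseless gradient descent diverge by fitting the objective to the step sizes. Our first example uses that idea, but it must also survive Gaussian noise, avoid stationary points, and serve a whole half-line of values of $A$. Its mechanism differs from the overshooting in [12], [13], which vanishing steps and linear growth rule out.

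Section 2 contains the results and reduces convergence to tightness, using a lemma proved in § 3. Tightness is proved in § 4 for general errors and in § 5 for nonanticipating errors. The two examples are constructed in § 6.

## 2. Main results

Throughout, $d\ge2$, $X_0=x_0$, and $a_k,b_k$ are positive numbers of the above form for large $k$. Set

$$C=\frac BA,\qquad t_k=\sum_{j<k}a_j,\qquad \sigma_k^2=\frac{b_k^2}{a_k},\qquad \lambda_k=\frac2{\sigma_k^2}.$$

Thus $t_k=A\log k+O(1)$, and $\sigma_k^2=C/\log\log k$ for large $k$. The associated diffusion is

$$dY(t)=-\nabla U(Y(t))\,dt+\sigma_k\,dW(t),\qquad t_k\le t<t_{k+1}, \tag{2.1}$$

and we write $Y_k=Y(t_k)$. The following conditions will be used.

**(H1)** $U$ is $C^2$, $\min U=0$, $U(x)\to\infty$ as $|x|\to\infty$, and $|\nabla U(x)|\le M(1+|x|)$.

**(H2)** $\int e^{-\lambda_*U}dx<\infty$ for some $\lambda_*>0$, and the probability measures $\pi^\lambda\propto e^{-\lambda U}dx$ converge weakly to a measure $\pi$ as $\lambda\to\infty$.

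**(E1)** There is a filtration $\{\mathcal F_k\}$ such that $\xi_k,W_k$ are $\mathcal F_{k+1}$-measurable and $W_k$ is independent of $\mathcal F_k$. For some $L$, $\alpha>-1$, and $\beta>0$,
$$E\{|\xi_k|^2|\mathcal F_k\}\le La_k^\alpha,\qquad |E\{\xi_k|\mathcal F_k\}|\le La_k^\beta .$$

**(E2)** $W_k$ is independent of $\mathcal F_k\vee\sigma(\xi_k)$.

Condition (E1) is the error hypothesis of [1, Thm. 4]. Errors satisfying (E2) are called *nonanticipating*. The measure $\pi$ is carried by the global minima of $U$. The critical cooling constant of [3] is, in our normalization,

$$C_*=2\sup_{x,y}\,\inf_\phi\,\big[\max_tU(\phi(t))-U(x)-U(y)\big],$$

where $\phi$ ranges over continuous paths from $x$ to $y$.

We say that *the algorithm converges* if $\{X_k\}$ is bounded with probability one and, for every bounded continuous $f$,

$$E\{f(X_k)\}\to\pi(f)\quad\text{uniformly for $x_0$ in compact sets.} \tag{2.2}$$

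Call $U$ *quasi-quadratic* if it is $C^\infty$, $U(0)=0$, $U(x)/|x|^2\to1/2$ as $|x|\to\infty$, and for some $M_1,M_2>0$,

$$M_1|x|\le|\nabla U(x)|\le M_2|x|\ \text{ for all }x,\qquad \inf\,(|\nabla U|^2-\Delta U)>-\infty .$$

Such a function has the origin as its only stationary point. It satisfies (H1) and (H2) with $\pi=\delta_0$ and $C_*=0$. It also satisfies every hypothesis on $U$ in [1, Thm. 4], except possibly (1.2).

**THEOREM 1.** *Assume* (H1), (H2), (E1), (E2), *and $C>C_*$. If $A\mu(U)<1/2$, then the algorithm converges.*

Since $\mu(U)\le M$, no condition on the direction of $\nabla U$ is needed when $A<1/(2M)$.

**THEOREM 2.** *For every $\mu>0$ and $\varepsilon>0$ there is a quasi-quadratic $U$ with*
$$\mu(U)=\mu,\qquad \langle\nabla U(x),x\rangle\ge-\varepsilon|\nabla U(x)||x|\ \text{ for all }x,$$
*such that the following holds. For every $A\ge1/(2\mu)$, $B>0$, and $x_0$, the algorithm with $\xi_k=0$ satisfies $P\{|X_k|\to\infty\}>0$.*

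**THEOREM 3.** *Assume* (H1), (H2), (E1), *and $C>C_*$. If $\kappa(U)>(d-2)C/4$, then the algorithm converges.*

**THEOREM 4.** *For every $\kappa\ge0$ there is a quasi-quadratic $U$ with $\kappa(U)=\kappa$ and $|U(x)-|x|^2/2|\le1$ such that the following holds. Whenever $(d-2)C/4\ge\kappa$, and for every $x_0$, there are errors satisfying* (E1) *and $|\xi_k|\le2^{-k}$ for which $P\{|X_k|\to\infty\}>0$.*

*Remark.* Theorem 3 contains [1, Thm. 4] with $L(d)$ replaced by $0$. In that setting $|\nabla U|\to\infty$, so $\kappa(U)=\infty$. Moreover, the cooling constant $C_0$ of [1] is at least $\frac32C_*$. To see this, use $|\dot\phi+\nabla U|^2\ge4\langle\dot\phi,\nabla U\rangle$ in the action defining $C_0$, and follow the gradient flow to restrict the supremum defining $C_*$ to stationary points. Theorem 4 with $\kappa=0$ shows that the lower limit in (1.2) may not equal $0$. Theorem 2 shows that no negative constant is admissible even with exact gradients.

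From now on $x_0$ ranges over a fixed compact set $K$. All estimates are uniform on $K$, and $c$ denotes a positive constant that may change from line to line. We may assume $\alpha\le0$, and we put $\theta_0=\min\{\beta,(1+\alpha)/2\}\in(0,1/2]$.

Theorems 1 and 3 both rest on the following local lemma.

**LEMMA 1.** *Assume* (H1), (H2), (E1), *and $C>C_*$. Fix $q\in(C_*/C,1)$ and $u\ge3C+2$. There is an $H$ such that, for large $n$ and all $m$ with $t_n^q\le t_m-t_n\le2t_n^q$, we have on $\{U(X_n)\le u\}$*

$$P\Big\{\max_{n\le k\le m}U(X_k)>H\ \text{ or }\ U(X_m)>u\,\Big|\,\mathcal F_n\Big\}\le t_n^{-2}. \tag{2.3}$$

*For each bounded continuous $f$ there are also constants $\varepsilon_n\to0$ such that, on the same event,*

$$|E\{f(X_m)|\mathcal F_n\}-\pi(f)|\le\varepsilon_n. \tag{2.4}$$

Granting the lemma, convergence follows from a weak form of tightness.

**PROPOSITION 1.** *Assume the conditions of Lemma* 1.

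(a) *For every $r$ there is an $R$ such that*
$$P\{|X_j|\le r\text{ and }|X_k|>R\text{ for some }k\ge j\ge n\}\to0\quad\text{as }n\to\infty.$$

(b) *Suppose that for every $\varepsilon>0$ there is an $r$ with $\sup_{x_0\in K}P\{|X_n|>r\}\le\varepsilon$ for infinitely many $n$. Then $\{X_k\}$ is bounded with probability one, and* (2.2) *holds on $K$.*

*Proof.* (a) Choose $u\ge3C+2$ with $U\le u$ on $\{|x|\le r\}$, and choose $R$ with $\{U\le H\}\subset\{|x|\le R\}$. Starting at the first $j\ge n$ with $|X_j|\le r$, apply (2.3) on consecutive intervals. Each has duration at least $1$, so the total failure probability is at most $\sum_{i\ge0}(t_n+i)^{-2}\to0$.

(b) By (a), there are $R$ and $n_0$ with $P\{\sup_{k\ge n_0}|X_k|>R\}\le2\varepsilon$. This gives boundedness. For large $m$, let $n$ be the largest index with $t_m-t_n\ge t_n^q$. Apply (2.4) with $u\ge\max_{|x|\le R}U$ to get
$$\limsup_m\,\sup_{x_0\in K}|E\{f(X_m)\}-\pi(f)|\le4\varepsilon\|f\|_\infty .\qquad\square$$

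## 3. Proof of Lemma 1

We flatten $U$ above level $H$ and use the spectral gap on a torus, as in [4]. We then return to the algorithm by a pathwise comparison, as in [1, Lemma 5].

Put $s=t_n$, $p=d+2u/C$, and $H=u+3+C(p/2+5)$. Constants in this section may depend on $u$. Condition on $\mathcal F_n$ and write $x=X_n$.

Let $\varphi$ be smooth, concave, and nondecreasing, with $\varphi(v)=v$ for $v\le H$ and $\varphi$ constant on $[H+1,\infty)$. Take a cube containing $\{U\le H+1\}$ in its interior. Let $\tilde U$ be the periodic extension of $\varphi(U)$ from this cube, also regarded as a function on a torus $\mathbb T$. Since $\varphi$ is subadditive and $\varphi(v)\le v$, the critical constant of $\tilde U$ on $\mathbb T$ is at most $C_*$.

Let $\tilde\pi^\lambda$ be the Gibbs measure of $\tilde U$ on $\mathbb T$. By [3, Thm. 1.14] (see also [4, Lemma 12]), for every $C'>C_*$ and all large $\lambda$,

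$$\int|\nabla g|^2\,d\tilde\pi^\lambda\ge e^{-\lambda C'/2}\operatorname{Var}_{\tilde\pi^\lambda}(g),\qquad g\in C^1(\mathbb T). \tag{3.1}$$

The cited result is for smooth potentials. It extends to $\tilde U$ because a uniform perturbation of size $\eta$ changes the critical constant by $O(\eta)$ and the Poincaré constant by a factor $e^{O(\lambda\eta)}$.

Let $\tilde Y$ solve (2.1) with $\tilde U$ in place of $U$ and $\tilde Y(s)=x$. Let $P_k$ be the law of $\tilde Y_k$ on $\mathbb T$, and put
$$\chi_k=\int(dP_k/d\tilde\pi^{\lambda_k})^2\,d\tilde\pi^{\lambda_k}.$$
For $n\le k\le m$ we have $\lambda_k=(2/C)\log s+O(1)$ and $0\le\lambda_{k+1}-\lambda_k\le ca_k/s$. Fix $q'\in(C_*/C,q)$. By (3.1), the generator on $[t_k,t_{k+1})$ has spectral gap at least $s^{-q'}$. Also $d\tilde\pi^{\lambda_k}/d\tilde\pi^{\lambda_{k+1}}\le1+ca_k/s$. Hence

$$\chi_{k+1}-1\le(1+ca_k/s)\big[1+e^{-2a_ks^{-q'}}(\chi_k-1)\big]-1\le(1-a_ks^{-q'})(\chi_k-1)+ca_k/s .$$

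Iteration gives

$$\chi_k\le1+cs^{q'-1}+\chi_j\exp\big(-(t_k-t_j)s^{-q'}\big),\qquad n<j\le k\le m. \tag{3.2}$$

Let $j$ be the first index with $t_j-s\ge1/s$. Since $a_n$ is exponentially small in $s$, we have $t_j-s\le2/s$. Let $g$ be the heat kernel on $\mathbb T$ with center $x$ and variance $v=\sum_{n\le k<j}b_k^2\asymp1/(s\log s)$. By Girsanov's theorem, the density $p_j$ of $P_j$ satisfies
$$\int p_j^2/g\le\exp(cs^{-1}\log s)\le2.$$
With $\rho=\operatorname{dist}(x,y)$ we have $g(y)\le cv^{-d/2}e^{-\rho^2/2v}$ and $\tilde U(y)\le u+c\rho$. Therefore
$$\chi_j\le c\sup\big(ge^{\lambda_j\tilde U}\big)\le cv^{-d/2}e^{\lambda_ju+c\lambda_j^2v}\le s^p .$$
By (3.2), $\chi_k\le2s^p$ for $j\le k\le m$, and $\chi_m=1+o(1)$.

For $1\le h\le H$ we have $\tilde\pi^\lambda\{\tilde U>h\}\le ce^{-\lambda(h-1)}$. The Cauchy–Schwarz inequality gives $P_k\{\tilde U>h\}\le c\chi_k^{1/2}s^{-(h-1)/C}$. By the choice of $u$ and $H$,

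$$P_m\{\tilde U>u-1\}\le cs^{-3},\qquad P_k\{\tilde U>H-2\}\le cs^{-5}\quad(j\le k\le m).$$

Apply the second bound on a grid of at most $s^2$ times $t_k$, beginning at $t_j$, with spacing at most $2/s$. On any interval of length $2/s$, the oscillation of $\tilde U(\tilde Y)$ exceeds $1$ with probability at most $ce^{-s/c}$. Thus, outside an event of probability $cs^{-3}$, the path $\tilde Y$ stays in the original cube and

$$\max_{s\le t\le t_m}U(\tilde Y(t))\le H-1,\qquad U(\tilde Y_m)\le u-1. \tag{3.3}$$

Now let $\tilde X$ satisfy (1.1) with $\tilde U$ in place of $U$, the same $\xi_k,W_k$, and $\tilde X_n=x$. After adjoining independent Brownian bridges, we may drive $\tilde Y$ by a Wiener process with increments $\sqrt{a_k}\,W_k$. Then

$$\begin{aligned}\tilde X_k-\tilde Y_k={}&-\sum_{i=n}^{k-1}a_i\big(\nabla\tilde U(\tilde X_i)-\nabla\tilde U(\tilde Y_i)\big)-\sum_{i=n}^{k-1}a_i\xi_i\\&+\sum_{i=n}^{k-1}\int_{t_i}^{t_{i+1}}\big(\nabla\tilde U(\tilde Y(t))-\nabla\tilde U(\tilde Y_i)\big)dt .\end{aligned}$$

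By (E1) and Doob's inequality, the maxima of the last two sums have expectation at most
$$c\Big(\sum_{i\ge n}a_i^{2+\alpha}\Big)^{1/2}+c\sum_{i\ge n}\big(a_i^{1+\beta}+a_i^{3/2}\big)\le cn^{-\theta_0}.$$
Since $\nabla\tilde U$ is Lipschitz and $s^q=o(\log n)$, Gronwall's inequality yields
$$E\max_{n\le k\le m}|\tilde X_k-\tilde Y_k|\le cn^{-\theta_0}e^{cs^q}\le n^{-\theta_0/2}.$$
So this maximum is at most $n^{-\theta_0/4}$ outside an event of probability $n^{-\theta_0/4}=o(s^{-3})$. When this bound and (3.3) both hold, $\tilde X$ stays in $\{U<H\}$ and hence coincides with $X$. This proves (2.3).

Finally, $\chi_m\to1$ implies that $P_m-\tilde\pi^{\lambda_m}\to0$ in total variation. The measures $\tilde\pi^\lambda$ and $\pi^\lambda$ are proportional on $\{U\le H\}$, and both give this set mass tending to $1$. Since $f$ is uniformly continuous there, (2.4) follows. $\square$

*Remark.* This proof does not use the growth bound on $\nabla U$. It needs the error bounds only on compact sets, since in defining $\tilde X$ we may replace $\xi_k$ by $0$ when $U(X_k)>H$. Hence (1.2) can be omitted from [1, Thm. 2], where tightness is a hypothesis.

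## 4. Tightness for general errors

We repeatedly use the following form of the supermartingale inequality. Let $Q_k\ge0$ be adapted, let $T\ge n$ be a stopping time, and let $e_k\ge0$ be constants. If $E\{Q_{k+1}|\mathcal F_k\}\le Q_k+e_k$ on $\{n\le k<T\}$, then

$$P\Big\{\sup_{n\le k\le T}Q_k\ge h\,\Big|\,\mathcal F_n\Big\}\le\frac1h\Big(Q_n+\sum_{k\ge n}e_k\Big). \tag{4.1}$$

Write $\mathcal L_kf=-\langle\nabla U,\nabla f\rangle+\frac12\sigma_k^2\Delta f$. The next two lemmas assume only (H1) and (E1).

**LEMMA 2.** *If $f$ is smooth with bounded derivatives of orders one to three, then for $k\ge1$*
$$\big|E\{f(X_{k+1})|\mathcal F_k\}-f(X_k)-a_k\mathcal L_kf(X_k)\big|\le c(1+|X_k|^2)k^{-1-\theta_0}.$$

*Proof.* Put $x=X_k$ and $v=-a_k(\nabla U(x)+\xi_k)$, and condition on $\mathcal F_k$. We have $Ef(x+b_kW_k)=f(x)+\frac12b_k^2\Delta f(x)+O(b_k^3)$ and
$$f(x+b_kW_k+v)-f(x+b_kW_k)=\langle\nabla f(x),v\rangle+O(b_k|W_k||v|+|v|^2).$$
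Now use $|Ev+a_k\nabla U(x)|\le La_k^{1+\beta}$, the bound $E|v|^2\le c(1+|x|^2)a_k^{2+\alpha}$, and the Cauchy–Schwarz inequality. $\square$

**LEMMA 3.** (a) *If $\nu>\max\{A\mu(U),0\}$, then*
$$P\{|X_k|>k^\nu\text{ for some }k\ge n\}\to0\quad\text{as }n\to\infty. \tag{4.2}$$

(b) *Suppose that $\langle\nabla U(x),x\rangle$ is bounded below and $p>1/2$. Then $Q_k=|X_k|^2/(\log k)^{2p}$ satisfies, for large $k$,*
$$E\{Q_{k+1}|\mathcal F_k\}\le Q_k+\frac{c}{k(\log k)^{2p}},$$
*and* (4.2) *holds with $(\log k)^p$ in place of $k^\nu$.*

*Proof.* Expanding the square gives
$$E\{|X_{k+1}|^2|\mathcal F_k\}\le(1+ck^{-1-\theta_0})|X_k|^2-2a_k\langle\nabla U(X_k),X_k\rangle+c/k .$$
In case (a), $-A\langle\nabla U(x),x\rangle\le\nu'|x|^2+c$ for some $\nu'<\nu$. So for large $k$ the sequence $Q_k=|X_k|^2/k^{2\nu}$ satisfies the hypothesis of (4.1) with $e_k=ck^{-1-2\nu}$. In case (b), the stated inequality follows from $1+ck^{-1-\theta_0}\le(\log(k+1)/\log k)^{2p}$.

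In both cases $\sup_kQ_k$ is bounded in probability. Applying this with a slightly smaller $\nu$ or $p$ gives the tail assertions. $\square$

*Proof of Theorem* 3. Choose $\kappa'\in(0,\kappa(U))$ and $p>1/2$ with $\kappa'/(pC)>(d-2)/2$. For $V(x)=\log(1+|x|^2)$,
$$\mathcal L_kV(x)=\frac2{1+|x|^2}\Big[-\langle\nabla U(x),x\rangle+\frac{\sigma_k^2}2\Big(d-2+\frac2{1+|x|^2}\Big)\Big].$$
If $r_0$ is large and $r_0<|x|\le(\log k)^p$, then $\langle\nabla U(x),x\rangle\ge\kappa'\sigma_k^2/(pC)$, and hence $\mathcal L_kV(x)\le0$. By Lemma 2, $V(X_k)$ satisfies the hypothesis of (4.1), with summable $e_k$, while $X_k$ lies in this region.

Given $\varepsilon>0$, choose $n$ so large that the probabilities in Lemma 3(b) and in Proposition 1(a), with $r=r_0$, are at most $\varepsilon$. Let $T$ be the first $k\ge n$ at which $X_k$ is outside the region. By (4.1), there is an $r_1$ such that $\sup_{n\le k\le T}|X_k|\le r_1$ with probability at least $1-\varepsilon$. Consequently $\sup_{k\ge n}|X_k|\le\max\{r_1,R\}$ with probability at least $1-3\varepsilon$. Proposition 1(b) completes the proof. $\square$

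## 5. Tightness for nonanticipating errors

In this section the hypotheses of Theorem 1 are in force. By Lemma 3, we can fix $\nu_0\in(0,1/2)$ for which (4.2) holds. Let $P_{n,x}$ and $E_{n,x}$ refer to (2.1) with $Y(t_n)=x$. The total variation norm is $\|\cdot\|$.

For large $n$ and $n<m\le2n$, write $\tau=t_m-t_n$, so that $\tau\le A$. Let $G\ge1$ and suppose that $|X_n|\le G$. Gronwall's inequality gives
$$\max_{n\le k\le m}|X_k-X_n|\le c(G\tau+S),\qquad S=\max_{n\le k\le m}\Big|\sum_{n\le j<k}(b_jW_j-a_j\xi_j)\Big|.$$
Since $E\{S^2|\mathcal F_n\}\le c\tau$, there is a constant $c_0$ such that

$$\begin{gathered}E\Big\{\max_{n\le k\le m}|X_k-X_n|^2\Big|\mathcal F_n\Big\}\le c(G^2\tau^2+\tau),\\ P\Big\{\max_{n\le k\le m}|X_k|>c_0G\Big|\mathcal F_n\Big\}\le c\tau/G^2 .\end{gathered} \tag{5.1}$$

The same bounds hold for $Y$ on $[t_n,t_m]$. Theorem 1 rests on two further estimates, neither of which involves second derivatives of $U$.

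**LEMMA 4.** *There is a $\theta>0$ such that, for large $n$, $n<m\le2n$, and $1\le G\le n^{\nu_0}$, we have on $\{|X_n|\le G\}$*
$$\big\|P\{X_m\in\cdot\,|\mathcal F_n\}-P_{n,X_n}\{Y_m\in\cdot\}\big\|\le(1+G^2\tau)n^{-\theta}+c\tau/G^2 .$$

**LEMMA 5.** *Let $n$ be large.*

(a) *Let $V(y)=U(y)+\varepsilon|y|^2$ with $0<\varepsilon\le1$. If $n<m\le2n$, $1\le G\le n^{\nu_0}$, $G\tau\le2$, and $|x|\le G$, then*
$$E_{n,x}\{V(Y_m)\}\le(1+2\varepsilon\tau)V(x)+c\log n .$$

(b) $\displaystyle\sup_{m>n}\ \sup_{|x|\le n^{\nu_0}}E_{n,x}\{U(Y_m)\}<\infty$.

These lemmas are proved in §§ 5.1 and 5.2. We first deduce the theorem.

*Proof of Theorem* 1. Put $\gamma=\min\{\theta/3,\nu_0\}$.

**CLAIM.** *If* (4.2) *holds for some $\nu\in[\gamma,\nu_0]$, then it holds for $\nu-\gamma/4$.*

Assume the claim. Finitely many applications give (4.2) with $\nu=\gamma$. Let $n_i=2^in_0$, and apply Lemma 4 on $[n_i,n_{i+1}]$ with $G=n_i^\gamma$. The error is at most $e_i=cn_i^{-\gamma}$. Given $\eta>0$, choose $n_0$ so large that $\sum e_i\le\eta$ and the probability in (4.2) is at most $\eta$.

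Fix $I\ge1$ and $h>0$, and put $F_i(x)=P_{n_i,x}\{U(Y_{n_I})>h\}$ for $i\le I$. By the Markov property of $Y$,
$$E\{F_{i+1}(X_{n_{i+1}})|\mathcal F_{n_i}\}\le F_i(X_{n_i})+e_i\quad\text{on }\{|X_{n_i}|\le n_i^\gamma\}.$$
Iterating up to the first violation of $|X_{n_i}|\le n_i^\gamma$ gives
$$P\{U(X_{n_I})>h\}\le2\eta+\sup_{|x|\le n_0^\gamma}P_{n_0,x}\{U(Y_{n_I})>h\}.$$
By Lemma 5(b), the last term is at most $\eta$ for large $h$, uniformly in $I$. Proposition 1(b) now gives the theorem.

*Proof of the Claim.* For large $n$, take $G=n^\nu$, and let $m=m(n)$ be the first index with $\tau=t_m-t_n\ge n^{\gamma-2\nu}$. Since $\gamma\le\nu<1/2$, we have
$$\tau\le2n^{\gamma-2\nu},\qquad m\le2n,\qquad G\tau\le2,\qquad G^2\tau\le2n^\gamma.$$
Condition on $\mathcal F_n$, and suppose that $x=X_n$ satisfies $|x|\le G$. By Lemma 4, the laws of $X_m$ and $Y_m$ differ by at most $cn^{-2\gamma}$. By (5.1), both have second moment about $x$ at most $cn^{2\gamma-2\nu}\le c$.

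Take $V$ as in Lemma 5(a), with $2\varepsilon A<\gamma$. By (H1) we can write
$$V(y)-V(x)=f_1(y)+f_2(y),\qquad |f_1(y)|\le cG|y-x|,\quad|f_2(y)|\le c|y-x|^2.$$
Both expectations of $f_2$ are bounded. A maximal coupling and the Cauchy–Schwarz inequality show that the two expectations of $f_1$ differ by at most $cn^{-\gamma}Gn^{\gamma-\nu}=c$. Since $\tau n^{2\nu-\gamma}\ge1$, Lemma 5(a) yields

$$E\{V(X_m)|\mathcal F_n\}\le(1+2\varepsilon\tau)V(X_n)+c\tau n^{2\nu-\gamma}\log n\quad\text{on }\{|X_n|\le n^\nu\}. \tag{5.2}$$

Let $\rho=2\nu-3\gamma/4$. We have $\rho>2\varepsilon A$, $m/n\ge1+\tau/A$, and $\tau\to0$. Hence $(m/n)^\rho\ge1+2\varepsilon\tau$ for large $n$.

Starting from a large $k_0$, define $k_{i+1}=m(k_i)$, $\tau_i=t_{k_{i+1}}-t_{k_i}$, and $Q_i=k_i^{-\rho}V(X_{k_i})$. On $\{|X_{k_i}|\le k_i^\nu\}$, (5.2) and (5.1) give

$$E\{Q_{i+1}|\mathcal F_{k_i}\}\le Q_i+c\tau_ik_i^{-\gamma/4}\log k_i,$$

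$$P\Big\{\max_{k_i\le k\le k_{i+1}}|X_k-X_{k_i}|^2>k_i^\rho\,\Big|\,\mathcal F_{k_i}\Big\}\le c\tau_ik_i^{\gamma-\rho}\le c\tau_ik_i^{-\gamma/4}.$$

Summed over $i$, both error terms are at most $c\sum_{k\ge k_0}k^{-1-\gamma/4}\log k$.

Given $\eta>0$, choose $k_0$ so that this sum and the probability in (4.2) are at most $\eta$. Then use (4.1) to bound $\sup_i Q_i$, up to the first violation of $|X_{k_i}|\le k_i^\nu$, outside an event of probability $\eta$. Since $V(y)\ge\varepsilon|y|^2$, we obtain a constant $h$ with
$$P\{|X_k|\le hk^{\rho/2}\text{ for all }k\ge k_0\}\ge1-3\eta.$$
As $\rho/2<\nu-\gamma/4$, the claim follows. $\square$

### 5.1. Proof of Lemma 4

We expand both processes around the same Gaussian random walk, so that all derivatives fall on the heat kernel.

Let $v$ be $-\nabla U$ composed with the projection onto $\{|x|\le c_0G\}$. Then $v$ is Lipschitz and $|v|\le cG$. Replace $-\nabla U$ by $v$ in (1.1) and (2.1) from time $n$ on, keeping $\xi_k$ and $W_k$. By (5.1), this changes each law by at most $c\tau/G^2$. We keep the names $X,Y$ for the modified processes.

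Write $a,b,\sigma$ for $a_n,b_n,\sigma_n$. These are comparable to $a_k,b_k,\sigma_k$ for $n\le k\le2n$. Put
$$\eta=\frac{aG}b=\frac{bG}{\sigma^2}\le n^{\nu_0-1/2+o(1)}.$$
Call a subinterval of $[n,2n]$ *short* if its duration is at most $\delta\sigma^2/G^2$, where $\delta\in(0,1]$ will be chosen below. A short interval of $N$ steps has $\eta^2N\le2\delta$.

We first treat a short interval with an arbitrary starting point $x$, conditionally on the past. To simplify notation, let it be $[n,m]$. Let $D_l$ be the distance between the laws of $X_l$ and $Y_l$, and let $D=\max_{n\le l\le m}D_l$.

Let $\Gamma_w$ denote convolution with $N(0,wI)$. For $|f|\le1$ and $i=0,1,2$,

$$\|\nabla^i\Gamma_wf\|_\infty\le cw^{-i/2},\qquad\|\nabla^i(\Gamma_{w+w'}-\Gamma_w)f\|_\infty\le cw^{-i/2}\min\{1,w'/w\}. \tag{5.3}$$

Fix $l\in(n,m]$ and a smooth $f$ with bounded derivatives and $|f|\le1$. Put $g_t=\Gamma_{w(t)}f$, where $w(t)$ is the noise variance accumulated on $[t,t_l]$, and abbreviate $g_{t_j}$ to $g_j$. By (E2),
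$$Eg_{j+1}(X_{j+1})=Eg_j(X_j+a_jv(X_j)-a_j\xi_j).$$
By Taylor's formula, (E1), and (5.3), the right side equals
$$Eg_j(X_j)+a_jE\langle\nabla g_j,v\rangle(X_j)+O\Big(\frac{a^{1+\beta}}{b\sqrt{l-j}}+\frac{a^2(G^2+a^\alpha)}{b^2(l-j)}\Big).$$
Summing over $n\le j<l$ gives

$$Ef(X_l)=g_n(x)+\sum_ja_jE\langle\nabla g_j,v\rangle(X_j)+O\big(a^\beta+(\eta^2+a^{1+\alpha}\sigma^{-2})\log n\big). \tag{5.4}$$

For the diffusion, Itô's formula gives

$$Ef(Y_l)=g_n(x)+\int_{t_n}^{t_l}E\langle\nabla g_t,v\rangle(Y(t))\,dt, \tag{5.5}$$

and the analogous formula holds for every terminal time. Note that

$$\frac G{\sigma^2}\int_0^\infty w^{-1/2}\min\{1,b^2/w\}\,dw=4\eta. \tag{5.6}$$

Subtract the versions of (5.5) with terminal times $t_j$ and $t\in[t_j,t_{j+1}]$. Then (5.3) and (5.6) give

$$\|P\{Y(t)\in\cdot\}-P\{Y_j\in\cdot\}\|\le c\Big(\frac1{j-n+1}+\eta\Big). \tag{5.7}$$

We now make three replacements in (5.5), on each interval $[t_j,t_{j+1}]$. Replacing $g_t$ by $g_j$ costs at most $c\eta$ in total, by (5.3) and (5.6). Replacing $Y(t)$ by $Y_j$ then costs, by (5.7), at most
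$$c\eta\sum_{n\le j<l}(l-j)^{-1/2}\Big(\frac1{j-n+1}+\eta\Big)\le c\eta.$$
Replacing $Y_j$ by $X_j$ costs at most $c\eta\sqrt N\,D\le c\sqrt\delta\,D$. Comparison with (5.4) gives
$$D\le c\sqrt\delta\,D+c\big(\eta+a^\beta+(\eta^2+a^{1+\alpha}\sigma^{-2})\log n\big),$$
with $c$ independent of $\delta$. Fix $\delta$ so that $c\sqrt\delta\le1/2$. Since $\nu_0<1/2$, $\alpha>-1$, and $\beta>0$, we get $D\le n^{-2\theta}$ for some $\theta>0$ and all large $n$.

Because $\eta\to0$, a general interval $[n,m]$ splits into at most $c(1+G^2\tau/\sigma^2)$ short ones. The errors add, by the Markov property of $Y$. Their sum is at most $(1+G^2\tau)n^{-\theta}$. $\square$

### 5.2. Proof of Lemma 5

We track the free energy of the diffusion. Part (b) is the entropy bound of [4, Lemma 5] for a piecewise constant temperature.

Let $p_k$ be the density of $Y_k$ under $P_{n,x}$, and put $S_k=\int p_k\log p_k$. By Girsanov's theorem and (5.1), the relative entropy of $p_{n+1}$ with respect to $N(x,b_n^2I)$ is at most $ca_nG^2/\sigma_n^2\le c$. That Gaussian density is bounded by a power of $n$. Using also (5.1) for a single step, we get

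$$S_{n+1}\le c\log n,\qquad EV(Y_{n+1})\le V(x)+c. \tag{5.8}$$

Here and below $\varepsilon=0$ is allowed.

For $k>n$, compare $Y$ on $[t_k,t_{k+1}]$ with the stationary diffusion having potential $V$ and noise level $\sigma_k$. Its invariant law is proportional to $e^{-\lambda_kV}$, which is integrable because $\lambda_k>\lambda_*$. Both drifts are locally Lipschitz with linear growth, and they differ by $2\varepsilon y$. So the relative entropy of the path laws equals that of the initial laws plus $\lambda_k\varepsilon^2\int E|Y(t)|^2dt$. It dominates the relative entropy of the terminal laws. Hence

$$\lambda_k\big(EV(Y_{k+1})-EV(Y_k)\big)\le S_k-S_{k+1}+\lambda_k\varepsilon^2\int_{t_k}^{t_{k+1}}E|Y(t)|^2dt. \tag{5.9}$$

Since second moments are finite, induction shows that every $S_k$ is finite.

(a) By (5.1), $E|Y(t)-x|^2\le c$ on $[t_n,t_m]$. Comparison with $N(x,I)$ gives a constant $c_1$ such that $S_k'=S_k+c_1\ge0$ for $n<k\le m$. Since $\lambda_k$ increases,
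$$\frac{S_k-S_{k+1}}{\lambda_k}\le\frac{S_k'}{\lambda_k}-\frac{S_{k+1}'}{\lambda_{k+1}}.$$
Divide (5.9) by $\lambda_k$, sum, and use (5.8). The result is
$$EV(Y_m)\le V(x)+2\varepsilon^2\tau|x|^2+c\log n,$$
which proves (a) because $\varepsilon|x|^2\le V(x)$.

(b) Take $\varepsilon=0$, and let $S_k''\ge0$ be the relative entropy of $p_k$ with respect to $\pi^{\lambda_*}$. Then (5.9) reads
$$(\lambda_k-\lambda_*)\big(EU(Y_{k+1})-EU(Y_k)\big)\le S_k''-S_{k+1}''.$$
The same summation gives $EU(Y_m)\le EU(Y_{n+1})+S_{n+1}''/(\lambda_{n+1}-\lambda_*)$ for all $m>n$. By (5.8), this is bounded for $|x|\le n^{\nu_0}$. $\square$

## 6. Two examples

Both examples perturb $|x|^2/2$ on a locally finite family of disjoint balls. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $0<\delta\le1$, put $\chi_\delta(y)=\chi(\delta\log(1/|y|))$. This function equals $1$ for $|y|\le e^{-1/\delta}$, vanishes for $|y|\ge1$, and satisfies

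$$|\nabla\chi_\delta(y)|\le c\delta/|y|,\qquad|\nabla^2\chi_\delta(y)|\le c\delta/|y|^2. \tag{6.1}$$

### 6.1. Proof of Theorem 2

We place balls along a logarithmic spiral so that a gradient step sends the core of each ball to the center of the next. We first build one such track, and then combine countably many.

Identify $\mathbb R^d$ with $\mathbb C\times\mathbb R^{d-2}$. Put $A_c=1/(2\mu)$, $\omega=2\mu/\varepsilon$, and $\zeta=\mu+i\omega$. Let $\mathcal T\subset\mathbb C$ be the closed triangle with vertices $1,-\zeta/2,-\zeta$. Then $0\notin\mathcal T$, and $\operatorname{Re}w\ge-\frac\varepsilon2|w|$ for $w\in\mathcal T$.

*One track.* Fix $A\ge A_c$ and an angle $\psi$. Put $\ell=\max\{1/2,A_c/A\}$ and, for large $k$,
$$a_k=\frac Ak,\qquad r_k=k^{\ell A\mu}\log k,\qquad z_k=e^{i\psi}r_k^{\zeta/\mu}\in\mathbb C,\qquad q_k=\frac{z_k-z_{k+1}}{a_k}.$$
Then
$$|z_k|=r_k\ge\sqrt k\log k,\qquad r_{k+1}-r_k\sim\ell\mu a_kr_k,\qquad q_k=-(\ell\zeta+o(1))z_k.$$

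If $A>A_c$, let $\delta_k=\delta<\mu/8$ be a small constant, specified below. If $A=A_c$, let $\delta_k=(\log\log k)^{-1/2}$. In both cases $\rho_k=\delta_ke^{-1/\delta_k}$ is at least $(\log k)^{-1/4}$ for large $k$.

Let $\mathcal B_k$ be the closed ball with center $z_k$ and radius $h_k=\delta_ka_kr_k$. Its *core* is the concentric ball of radius $\rho_ka_kr_k$. The balls are disjoint for large $k$, since $h_k+h_{k+1}<r_{k+1}-r_k$. On $\mathcal B_k$ define $U=|x|^2/2+\varphi_k$, where
$$\varphi_k(z_k+y)=\chi_{\delta_k}(y/h_k)\Big[\langle q_k-z_k,y\rangle+\Big(\frac1{a_k}-1\Big)\frac{|y|^2}2\Big].$$
On the core,

$$\nabla U(z_k+y)=q_k+y/a_k. \tag{6.2}$$

On $\mathcal B_k$, the bracket is at most $cr_k|y|$ in absolute value and its gradient is at most $cr_k$. Thus (6.1) gives, for $x=z_k+y\in\mathcal B_k$,

$$|\nabla U(x)-wz_k|\le(c_1\delta_k+o(1))r_k,\qquad|\Delta U(x)|\le\frac c{\rho_ka_k},\qquad|\varphi_k(x)|\le ca_kr_k^2. \tag{6.3}$$

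Here $w=1-\chi_{\delta_k}(y/h_k)(1+\ell\zeta)\in\mathcal T$, and $c_1$ depends only on $\zeta$ and $d$. Also $x=z_k+o(r_k)$, and $1/(\rho_ka_k)=o(r_k^2)$. Hence, if $\delta$ is small and $k$ is large, we have on $\mathcal B_k$

$$M_1|x|\le|\nabla U|\le M_2|x|,\qquad\langle\nabla U,x\rangle\ge-\varepsilon|\nabla U||x|,\qquad\Delta U\le|\nabla U|^2, \tag{6.4}$$

with $M_1,M_2$ depending only on $\mathcal T$. Since $\operatorname{Re}w\ge-\ell\mu$, we also have

$$\langle\nabla U(x),x\rangle\ge-(\ell\mu+c_1\delta_k+o(1))|x|^2. \tag{6.5}$$

If $A>A_c$, then $\ell<1$, and we require $c_1\delta<(1-\ell)\mu$. The right side of (6.5) is then at least $-\mu|x|^2$ for large $k$. If $A=A_c$, it equals $-(\mu+o(1))|x|^2$, and this value is attained asymptotically at the centers.

*Escape along a track.* Run (1.1) with $\xi_k=0$ and step constant $A'$. If $X_k=z_k+y$ lies in the $k$th core, then (6.2) gives
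$$X_{k+1}-z_{k+1}=(1-A'/A)(y+a_kq_k)+b_kW_k,\qquad|y+a_kq_k|\le c_2a_kr_k.$$
The ratio of consecutive core radii tends to $1$. So for large $k$, the point $X_{k+1}$ lies in the next core provided that
$$c_2|1-A'/A|\le\rho_k/4\quad\text{and}\quad|W_k|\le\rho_ka_kr_k/(4b_k).$$
The first condition holds for $A'=A$. If $A>A_c$, it holds for all $A'$ in an open interval $I(A)$ containing $A$. The bound in the second condition exceeds $(\log k)^{3/4}$ for large $k$, whatever the value of $B$, so its failure probabilities are summable.

For large $n$, the second condition therefore holds for all $k\ge n$ with positive probability. This event is independent of $X_n$, which has an everywhere positive density and so lies in the $n$th core with positive probability. Hence $P\{|X_k|\to\infty\}>0$.

*Combining the tracks.* Let $A_0=A_c$, and choose $A_1,A_2,\ldots>A_c$ so that the intervals $I(A_j)$ cover $(A_c,\infty)$. Choose disjoint open arcs $J_j$ of the circle and angles $\psi_j\in J_j$. Build a track for each pair $(A_j,\psi_j)$.

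Writing $x'$ for the complex component of $x$, put
$$\Theta(x)=\arg x'-(\omega/\mu)\log|x'|\pmod{2\pi}.$$
On the $k$th ball of track $j$ we have $\Theta=\psi_j+o(1)$ as $k\to\infty$. Discard finitely many balls from track $j$, so that the remaining ones satisfy (6.4) and the bound stated after (6.5), lie in $\{\Theta\in J_j,\ |x|\ge j+1\}$, and have $|\varphi_k(x)|\le|x|^2/(j+4)$.

The resulting family of balls is disjoint and locally finite. Set $U=|x|^2/2$ outside it. By (6.3)–(6.5), $U$ is quasi-quadratic, obeys the angle bound, and has $\mu(U)=\mu$. Every step constant in $[A_c,\infty)$ is served by one of the tracks. $\square$

### 6.2. Proof of Theorem 4

We make $\nabla U$ almost tangential on a very fine discrete set, and round the iterates to that set. The following lemma lets us prescribe the gradient at a point while keeping the Laplacian bounded above.

**LEMMA 6.** *For $w\in\mathbb R^d$ and $\eta>0$ there is a smooth $\varphi$, supported in $\{|y|<\eta\}$, such that $\nabla\varphi(0)=w$, $|\varphi|\le\eta$, $\Delta\varphi\le\eta$, and $\nabla\varphi$ stays within $\eta$ of the segment $[0,w]$.*

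*Proof.* Let $\varphi_1(y)=\langle w,y\rangle\chi_\delta(y/h)$. By (6.1), $\nabla\varphi_1$ stays within $c\delta|w|$ of $[0,w]$. There is also a smooth radial $g$, vanishing near $0$ and for $|y|\ge2h$, with $|\Delta\varphi_1|\le g\le c\delta|w|/|y|$. Define a radial function $\varphi_2$ by
$$\varphi_2'(r)=-r^{1-d}\int_0^rg(s)s^{d-1}ds,\qquad\varphi_2(\eta)=0.$$
Then $\Delta\varphi_2=-g$, and $\varphi_2$ is constant near $0$. Because $d\ge2$,
$$|\varphi_2'(r)|\le c\delta|w|\min\{1,(2h/r)^{d-1}\}.$$
In particular, $\varphi_2$ and $\nabla\varphi_2$ tend to $0$ on $\{\eta/2\le|y|\le\eta\}$ as $h\to0$.

Let $\vartheta$ be a smooth cutoff, equal to $1$ on $\{|y|\le\eta/2\}$ and supported in $\{|y|<\eta\}$. Then $\varphi=\varphi_1+\vartheta\varphi_2$ has the required properties if first $\delta$ and then $h$ are chosen small. $\square$

*The function.* Choose a locally finite set $Z\subset\{|x|\ge3\}$ such that every $x$ with $|x|\ge3$ lies within $\exp(-\exp(2|x|^3))$ of $Z$. For $z\in Z$, choose $z^\perp$ orthogonal to $z$ and of the same length. Put
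$$q(z)=z^\perp+\psi(|z|)\frac z{|z|^2},\qquad\psi(r)=\frac{\kappa-(\log r)^{-1/4}}{\log r}.$$
Every vector in the segment $[z,q(z)]$ has length between $|z|/3$ and $c|z|$. Its inner product with $z$ is at least $\min\{|z|^2,\psi(|z|)\}$.

At each $z\in Z$, add to $|x|^2/2$ a translate of the function in Lemma 6, with $w=q(z)-z$. Take $\eta=\eta_z\le1/10$ so small that the balls are disjoint and that, on the ball about $z$,
$$\langle\nabla U(x),x\rangle\ge\min\{|z|^2,\psi(|z|)\}-1/|z|.$$
The resulting $U$ satisfies $|U-|x|^2/2|\le1$ and $\Delta U\le d+1$, and it is quasi-quadratic. Moreover,

$$\langle\nabla U(z),z\rangle=\psi(|z|)\quad\text{for }z\in Z, \tag{6.6}$$

so $\kappa(U)=\kappa$.

*The errors.* Let $X_{k+1}'=X_k-a_k\nabla U(X_k)+b_kW_k$. If $X_{k+1}'$ lies within $a_k2^{-k}$ of $Z$, let $X_{k+1}$ be the nearest point of $Z$, with ties broken by a fixed enumeration. Otherwise let $X_{k+1}=X_{k+1}'$. This is (1.1) with $|\xi_k|\le2^{-k}$, so (E1) holds. Every point of norm at least $(\log k)^{1/3}\ge3$ is within $e^{-k^2}$ of $Z$. Hence, for large $k$,

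$$|X_k|\ge(\log k)^{2/5}\quad\text{implies}\quad X_k\in Z. \tag{6.7}$$

*Escape.* Put $s_k=\frac12\log\log k$ and $m_k=s_k-s_k^{2/3}$. Let $F$ be smooth, positive, and radially nonincreasing, with $F(x)=\exp(-\sqrt{\log|x|})$ for $|x|\ge3$. Define
$$V_k(x)=e^{\sqrt{m_k}}F(x),\qquad Q_k=V_k(X_k)+\frac{|X_k|^2}{(\log k)^2}.$$
We show that, for large $k$ and a summable sequence $e_k$,

$$E\{Q_{k+1}|\mathcal F_k\}\le Q_k+e_k\quad\text{on }\{Q_k<1\}. \tag{6.8}$$

Lemma 3(b) handles the second term of $Q_k$. For the first, write $x=X_k$, $s=s_k$, $\ell=\log|x|$, and $p=1/(2\sqrt\ell)$. On $\{Q_k<1\}$ we have $\ell>m_k$ and $|x|<\log k$, so $x\in Z$ by (6.7). Since $m_{k+1}-m_k\le ca_ke^{-2s}$, Lemma 2 gives

$$E\{V_{k+1}(X_{k+1})|\mathcal F_k\}\le(1+ca_ke^{-2s})\big(V_k(x)+a_k\mathcal L_kV_k(x)\big)+k^{-1-\theta_0/2}. \tag{6.9}$$

By (6.6),
$$\mathcal L_kV_k(x)=\frac{pV_k(x)}{|x|^2}\Big[\frac\kappa\ell-\ell^{-5/4}-\frac C{4s}\big(d-2-p-2p^2\big)\Big].$$
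Recall that $(d-2)C/4\ge\kappa$. For $m_k<\ell\le2s$, the bracket is therefore at most
$$cs^{-4/3}-(2s)^{-5/4}+cs^{-3/2}\le-\tfrac14s^{-5/4}.$$
For $\ell>2s$ it is bounded above by a constant. There are now two cases.

If $\ell\le s-\frac12s^{2/3}$, then $\mathcal L_kV_k(x)\le-\frac18s^{-7/4}e^{s^{2/3}}e^{-2s}V_k(x)$. This outweighs the first factor in (6.9), so the product there is at most $V_k(x)$.

If $\ell>s-\frac12s^{2/3}$, then $V_k(x)\le\exp(-s^{1/6}/4)$ and $\mathcal L_kV_k(x)\le ce^{-2s}V_k(x)$. The product in (6.9) is then at most
$$V_k(x)+\frac{c\exp(-s_k^{1/6}/4)}{k\log k}.$$
The last term is summable, by comparison with $\int^\infty\exp(-s^{1/6}/4)\,ds$. This proves (6.8).

For large $n$, the event $\{s_n\le\log|X_n|\le s_n+1\}$ has positive probability, because $X_n'$ has a positive density and $|X_n-X_n'|\le1$. On this event $Q_n=o(1)$. By (4.1), with conditional probability at least $1/2$ we have $Q_k<1$ for all $k\ge n$. In that case $\log|X_k|>m_k\to\infty$. $\square$

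The function just constructed has $\mu(U)=0$. By Theorem 1, the algorithm converges on it for all $A$ and $B$ under every nonanticipating error sequence satisfying (E1), even one whose variance grows like $k^{0.99}$. Its failure under errors of size $2^{-k}$ is therefore due to their dependence on $W_k$. Linear growth of $\nabla U$ has been assumed in all four theorems, and we have not treated the modified recursion [1, (5.2)], which is designed for faster growth.
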